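# Infinite-Dimensional HiPPO Contains Its Discretizations up to a Sharp Universal Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear State Space Layers (LSSLs) built on the HiPPO matrix are widely used for long sequences. Recently, this matrix was interpreted as a discretization of an integral operator, the infinite-dimensional HiPPO. In this paper, we ask whether the infinite-dimensional layer can express the convolution kernels of its own discretizations. We show that it never does so exactly and always does so approximately. For every mesh, the sine of the largest angle between the two kernel spaces is at least $e^{-2}\approx0.135$ and is less than the norm $\alpha<0.1751$ of the Airy operator. Both constants are sharp, and cells of equal mass are the unique worst choice. Furthermore, we obtain sharp dimension-free decay estimates for exponential sums and for dissipative matrices with real eigenvalues.

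## 1 Introduction

State space models process long sequences at a lower cost than attention. Layers such as the LSSL [7] and S4 [6] are initialized with the HiPPO matrix [5], whose state is an orthogonal projection of the input history [8]. Takabatake and Yaguchi [14] observed that this matrix discretizes a Volterra operator, which they named the infinite-dimensional HiPPO. They expressed the kernel of the resulting layer by a Bessel function and used it in place of the S4 kernel. This raises the question of what the replacement loses. One might expect that a layer with infinitely many states can imitate its discretizations, at least when the mesh is fine.

In this paper, we determine the optimal bounds for this loss. In the norm that defines HiPPO, the largest principal angle between the finite and infinite kernel spaces lies between $7.7^\circ$ and $10.1^\circ$, whatever the weight, the mesh and the dimension. The proof rests on a monotonicity theorem: enlarging the smallest cell always increases the loss.

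Several ingredients come from earlier work. Angles between shift-invariant subspaces are classically described by Hankel operators [10]. Airy limits are known for powers of a Blaschke factor [2] and for random matrices [15, 9, 3]. These asymptotic results suggest the value of our upper constant, but they do not give an inequality for every finite mesh. The closest inequality that we know of is Erdélyi's infinite–finite range inequality [4], which we discuss in Section 4.2.

## 2 Background

**LSSL: Linear State Space Layer** The system $h'=Ah+Bu$, $h(0)=0$, with output $Ch$ acts on $u$ by convolution with the kernel $K(t)=Ce^{tA}B$. We fix $(A,B)$ and regard the bounded linear functional $C$ as the trainable parameter.

**Definition 1.** For $\omega\in\mathbb R$, let $L^2_\omega=L^2([0,\infty),e^{2\omega t}dt)$. The *kernel space* of $(A,B)$ is the closure in $L^2_\omega$ of the set of all kernels $Ce^{tA}B$.

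The norm of $K$ in $L^2_\omega$ is the largest output produced by an input history of unit norm for the measure $e^{-2\omega t}dt$.

**HiPPO: High-order Polynomial Projection Operators** With indices $i,j=1,\dots,N$, the HiPPO matrices [5] are

$$A^{\rm hippo}_{ij}=-\begin{cases}\sqrt{(2i-1)(2j-1)}&(i>j)\\ i&(i=j)\\0&(i<j)\end{cases},\qquad B^{\rm hippo}_i=\sqrt{2i-1}.$$

They project the history orthogonally for the measure $e^{-t}dt$ [8], which corresponds to $\omega=\frac12$.

**Definition 2** ([14])**.** For $\chi\in L^2([0,X],\mathbb C)$, the *infinite-dimensional HiPPO* is the pair

$$[\mathcal F_{\chi,\omega}f](x)=-\chi(x)\int_0^x\overline{\chi(\xi)}f(\xi)\,d\xi-\omega f(x),\qquad \mathcal G_\chi a=a\chi .$$

Put $m(x)=\int_0^x|\chi|^2$ and $T=m(X)$. Summing the exponential series with $(\mathcal F_{\chi,\omega}+\omega)^n\chi=\chi\,(-m)^n/n!$ gives the formula of [14],

$$[e^{t\mathcal F_{\chi,\omega}}\chi](x)=e^{-\omega t}\chi(x)J_0\big(2\sqrt{t\,m(x)}\big).\tag{1}$$

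The counterpart of the HiPPO matrices in [14] has $\chi_0(x)=\sqrt{2x+1}$, $\omega=\frac12$ and $X=N$. Its input first passes through the filter

$$u\mapsto u(t)-\frac12\int_0^te^{-(t-s)}u(s)\,ds.\tag{2}$$

## 3 Discretized Infinite-Dimensional HiPPO

We divide $[0,X]$ into consecutive cells $I_1,\dots,I_N$ with masses $2\tau_j=\int_{I_j}|\chi|^2>0$, so that $T=2\sum_j\tau_j$. The proofs of the statements below are collected in Appendix A.

**Proposition 1.** The Galerkin projection of $(\mathcal F_{\chi,\omega},\mathcal G_\chi)$ onto the orthonormal functions $\chi\mathbb 1_{I_j}/\sqrt{2\tau_j}$ is

$$A^\tau_{ij}=-\begin{cases}2\sqrt{\tau_i\tau_j}&(i>j)\\ \tau_i+\omega&(i=j)\\0&(i<j)\end{cases},\qquad B^\tau_i=\sqrt{2\tau_i}.$$

The components of $e^{tA^\tau}B^\tau$ are orthonormal in $L^2_\omega$.

The HiPPO matrices are exactly the case $\tau_j=j-\frac12$, $\omega=\frac12$. In the next definition, we allow any $T>0$.

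**Definition 3.** Let $\mathcal K^\tau$ and $\mathcal K^\infty$ be the kernel spaces of $(A^\tau,B^\tau)$ and $(\mathcal F_{\chi,\omega},\mathcal G_\chi)$, and let $\Pi$ be the orthogonal projection onto $\mathcal K^\infty$. The *principal angles* $\vartheta_1\ge\dots\ge\vartheta_N$ are the angles whose sines are the singular values of $(I-\Pi)|_{\mathcal K^\tau}$. We set

$$E_{\max}=\sin\vartheta_1,\qquad E_{\rm sum}=\sum_{n=1}^N\sin^2\vartheta_n .$$

Thus $E_{\max}$ is the worst relative error when a kernel of the finite layer is replaced by the best kernel of the infinite-dimensional layer. By Proposition 1, $E_{\rm sum}$ is the expected squared error for a readout $C\sim\mathcal N(0,I_N)$, whose kernel has expected squared norm $N$.

## 4 The angles between finite and infinite-dimensional HiPPO

We begin by describing the angles as the spectrum of a Hankel operator. We then solve the extremal problem over all meshes.

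### 4.1 An implicit representation of the angles

Let $a_j=1/\tau_j$. Let $\mathcal E_\tau\subset L^2(0,\infty)$ be the solution space of $\prod_j(1+\tau_j\frac{d}{dx})f=0$. When the $a_j$ are distinct, it is spanned by the functions $e^{-a_jx}$. Define

$$G(w)=e^{-Tw}\prod_{j=1}^N\frac{1+\tau_jw}{1-\tau_jw},\qquad k(x)=-\sum_a\operatorname*{Res}_{w=a}G(w)e^{-xw},\tag{3}$$

where $\sum_a$ always runs over the distinct values of the $a_j$. Let $H$ be the self-adjoint operator on $L^2(0,\infty)$ with kernel $k(x+y)$.

**Proposition 2.** The numbers $\sin\vartheta_n$ are the singular values of the shift $f\mapsto f(T+\cdot)$ on $\mathcal E_\tau$. They are also the absolute values of the nonzero eigenvalues of $H$.

In particular, the angles are symmetric in $\tau$, nonincreasing in $T$, and invariant under a common scaling of $\tau$ and $T$.

Let $\alpha_1(s)\ge\alpha_2(s)\ge\cdots$ be the singular values of the Airy operator, which has kernel $\operatorname{Ai}(s+x+y)$ on $L^2(0,\infty)$ [15]. We write $\alpha=\alpha_1(0)$. Since $(x^2\mathrm{Ai}^2-x\mathrm{Ai}'^2+\mathrm{Ai}\,\mathrm{Ai}')'=3x\mathrm{Ai}^2$,

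$$\sum_n\alpha_n(0)^2=\int_0^\infty x\operatorname{Ai}(x)^2dx=\frac1{6\sqrt3\,\pi}.\tag{4}$$

Hence $\alpha<0.1751$. The Rayleigh quotient of $e^{-x}$ gives $\alpha>0.172$.

**Proposition 3.** Let $\sigma=(2\sum_j\tau_j^3)^{1/3}$. Suppose that, along a sequence of pairs $(\tau,T)$,

$$\max_j\tau_j/\sigma\to0,\qquad \Big(T-2\sum_j\tau_j\Big)\Big/\sigma\to s\in\mathbb R .$$

Then $\sum_n|\sin\vartheta_n-\alpha_n(s)|\to0$, where $\vartheta_n=0$ for $n>N$.

This is a soft-edge limit of a standard type, and we use it only as a tool. Indeed, $H^2$ is a restriction of the correlation kernel of the generalized Wishart ensemble in [3].

### 4.2 Sharp bounds for every mesh

The following is our main result. We write $1_N=(1,\dots,1)\in\mathbb R^N$.

**Theorem 1.** Let $T=2\sum_j\tau_j$, and let $E(\tau)$ denote either $E_{\max}$ or $E_{\rm sum}$.

1. If the $\tau_j$ are not all equal, then $\partial E/\partial\tau_j>0$ for every $j$ at which $\tau_j$ is smallest.
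2. We have $E(1_1)\le E(\tau)\le E(1_N)<E(1_{N+1})$. The first inequality is strict unless $N=1$, and the second is strict unless all $\tau_j$ are equal.
3. For every $N$ and $\tau$,

$$e^{-2}\le E_{\max}<\alpha,\qquad e^{-4}\le E_{\rm sum}<\frac1{6\sqrt3\,\pi},\tag{5}$$

and none of the four constants can be improved.

Refining the mesh therefore does not make the worst-case error tend to zero. On the other hand, the squared error summed over all $N$ directions stays below $0.031$. For the pair of layers considered in [14], we obtain the following.

**Theorem 2.** Compare the HiPPO matrices of size $N$ with the infinite-dimensional HiPPO for $\chi_0$ and $\omega=\frac12$ on $[0,X]$, with or without the filter (2).

1. If $X=N$, the two upper bounds in (5) hold for every $N$, and both are attained in the limit $N\to\infty$.
2. If $N\to\infty$ and $(X-N)/N^{1/3}\to y\in[-\infty,\infty]$, then $E_{\max}\to\alpha_1(2^{4/3}y)$, where $\alpha_1(-\infty)=1$ and $\alpha_1(\infty)=0$.

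In particular, $E_{\max}\to0$ if and only if $(X-N)/N^{1/3}\to\infty$. Theorem 1 also has consequences that do not involve HiPPO.

**Corollary 1.** The following inequalities hold, and $\alpha$ is the best constant in each.

1. Every nonzero $f\in\mathcal E_\tau$ satisfies $\|f\|_{L^2(2\sum_j\tau_j,\,\infty)}<\alpha\|f\|_{L^2(0,\infty)}$.
2. Every square matrix $A$ with $A+A^*\preceq0$ and negative real eigenvalues satisfies $\|e^{TA}\|<\alpha$ at $T=-2\operatorname{tr}A^{-1}$.

**Remark 1.** Erdélyi [4, Theorem 3.1] proved that $\int_0^\infty|f|^2\le(1+8190e^{-N/10})\int_0^{9N}|f|^2$ for sums of $N$ complex exponentials whose exponents have real part at most $-\frac12$. For real exponents, Corollary 1 moves the cut to $2\sum_j\tau_j\le4N$, with the sharp factor $(1-\alpha^2)^{-1}<1.032$. By Proposition 3 with $\tau_j=2$, no bounded factor is possible at $cN$ when $c<4$. The second part of the corollary is a continuous-time relative of Pták's extremal problem for powers of contractions [12].

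## 5 Examples

The proofs do not use numerical computation. As a supplement, we illustrate Theorem 1 on small meshes.

### 5.1 Verification approach

Let $D$ be lower triangular with $D_{jj}=a_j$ and $D_{ij}=2\sqrt{a_ia_j}$ for $i>j$. By Proposition 1, the components of $e^{-xD}(\sqrt{2a_j})_j$ form an orthonormal basis of $\mathcal E_\tau$. Hence the numbers $\sin\vartheta_n$ are the singular values of $e^{-TD}$. For example, $\tau=(1,1)$ gives $E_{\max}=(4+\sqrt{17})e^{-4}$ and $E_{\rm sum}=66e^{-8}$.

### 5.2 Result

Table 1: Errors at $T=2\sum_j\tau_j$

| $\tau$ | $E_{\max}$ | $E_{\rm sum}$ |
|---|---|---|
| $(1)$ | 0.1353 | 0.01832 |
| $(\frac12,\frac32)$ | 0.1385 | 0.01917 |
| $(1,2)$ | 0.1428 | 0.02039 |
| $(1,1)$ | 0.1488 | 0.02214 |
| $(1,1,1)$ | 0.1546 | 0.02391 |
| supremum | $\alpha$ | 0.03063 |

Both errors grow as the masses become equal and as the number of equal cells increases.

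## 6 Conclusion

We measured how well the infinite-dimensional HiPPO expresses the kernels of its discretizations and found the optimal bounds over all meshes. For the HiPPO matrices on $[0,N]$, the worst relative error tends to the Airy constant $\alpha$. It disappears when the interval is lengthened by much more than $N^{1/3}$. Our results concern the norm of $L^2_\omega$ and real eigenvalues. We do not know whether the monotonicity holds for each of the smaller angles, or whether Corollary 1 extends to complex exponents with $\tau_j=1/\operatorname{Re}a_j$.

## A Proofs

We write $\hat f(w)=\int_0^\infty e^{-wx}f(x)\,dx$. For $f\in\mathcal E_\tau$, this is continued to a rational function.

### A.1 The Proof of Proposition 1

*Proof.* The integral $\int_{I_i}|\chi(x)|^2\int_0^x|\chi|^2\mathbb 1_{I_j}\,d\xi\,dx$ equals $4\tau_i\tau_j$ for $i>j$, $2\tau_i^2$ for $i=j$, and $0$ for $i<j$. Dividing by $2\sqrt{\tau_i\tau_j}$ gives the entries of $-(A^\tau+\omega I)$. The coefficients of $\chi$ are $\sqrt{2\tau_i}$.

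The matrix $M=A^\tau+\omega I$ has eigenvalues $-\tau_j<0$ and satisfies $M+M^\top=-B^\tau B^{\tau\top}$. Therefore,

$$\int_0^\infty e^{tM}B^\tau B^{\tau\top}e^{tM^\top}dt=-\int_0^\infty\frac{d}{dt}\big(e^{tM}e^{tM^\top}\big)dt=I.\qquad\square$$

### A.2 The Proof of Proposition 2

*Proof.* Define $(\mathcal Ug)(t)=e^{-\omega t}\int_0^\infty J_0(2\sqrt{tx})g(x)\,dx$. In the variables $\sqrt{2x}$ and $\sqrt{2t}$, the integral is the Hankel transform of order zero. Thus $\mathcal U:L^2(0,\infty)\to L^2_\omega$ is unitary.

The map $\iota g=\overline\chi\cdot(g\circ m)$ is an isometry from $L^2(0,T)$ into $L^2(0,X)$, so $\iota^*$ is surjective. By (1), the readout $Cf=\int cf$ has kernel $\mathcal U\iota^*c$. Hence $\mathcal K^\infty=\mathcal UL^2(0,T)$.

Termwise integration gives $\mathcal U[e^{-x/r}]=re^{-(\omega+r)t}$ for $r>0$. Differentiating in $r$, we see that $\mathcal U\mathcal E_\tau$ is spanned by the functions $t^le^{-(\omega+\tau_j)t}$, with $l$ less than the multiplicity of $\tau_j$. This space contains $\mathcal K^\tau$, which has dimension $N$ by Proposition 1. Hence $\mathcal K^\tau=\mathcal U\mathcal E_\tau$. Under $\mathcal U$, the projection $I-\Pi$ becomes restriction to $(T,\infty)$, which proves the first claim.

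Let $d(w)=\prod_j(1+\tau_jw)$. The elements of $\mathcal E_\tau$ are the functions with $\hat f=p/d$ and $\deg p<N$. They are recovered by

$$f(x)=-\sum_a\operatorname*{Res}_{w=a}\hat f(-w)e^{-xw}.\tag{6}$$

Let $f^\sharp$ have the transform $p(-w)/d(w)$. By Plancherel's theorem, $f\mapsto f^\sharp$ is unitary on $\mathcal E_\tau$. Since $G=e^{-Tw}d(w)/d(-w)$, equations (3) and (6) give

$$Hf(x)=-\sum_a\operatorname*{Res}_{w=a}G(w)\hat f(w)e^{-xw}=f^\sharp(T+x).\tag{7}$$

Finally, $H$ vanishes on $\mathcal E_\tau^\perp$, because $k(x+\cdot)$ is a real element of $\mathcal E_\tau$. The shift is invertible on $\mathcal E_\tau$, and the second claim follows. $\square$

### A.3 The Proof of Proposition 3

Let $\Gamma$ run from $\infty e^{-i\pi/4}$ through $0$ to $\infty e^{i\pi/4}$ along two rays. By the residue theorem,

$$k(x)=\frac1{2\pi i}\int_\Gamma G(w)e^{-xw}dw .$$

The same formula with the symbol $e^{w^3/3-sw}$ in place of $G$ gives $\operatorname{Ai}(s+x)$ [11]. The operator with kernel $e^{-w(x+y)}$ has trace norm $1/(2\operatorname{Re}w)$. Hence two such symbols $G,\tilde G$ satisfy

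$$\sum_n|s_n(H)-s_n(\tilde H)|\le\|H-\tilde H\|_1\le\int_0^\infty\big|(G-\tilde G)(re^{i\pi/4})\big|\frac{dr}r,\tag{8}$$

where $s_n$ denotes the $n$-th singular value. The first step is the standard perturbation inequality for singular values [13, Chapter 1].

*Proof.* Scale so that $\sigma=1$, and put $\delta=\max_j\tau_j$ and $s'=T-2\sum_j\tau_j$. We have

$$\log G(w)=-s'w+\sum_j\int_0^{\tau_j}\frac{2t^2w^3}{1-t^2w^2}\,dt,\qquad\sum_j\int_0^{\tau_j}2t^2dt=\frac13 .\tag{9}$$

For $w=re^{i\pi/4}$,

$$|1-t^2w^2|\ge1,\qquad\operatorname{Re}\frac{w^3}{1-t^2w^2}=-\frac{r^3}{\sqrt2}\,\frac{1+t^2r^2}{1+t^4r^4}\le-\frac{r^3}{\sqrt2\,(1+t^2r^2)}.\tag{10}$$

Choose $s_0\ge1$ that bounds $|s|$ and all $|s'|$. The inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ yields

$$\big|G(w)-e^{w^3/3-sw}\big|\le\Big(|s'-s|\,r+\frac{\delta^2r^5}5\Big)\exp\Big[\frac r{\sqrt2}\Big(s_0-\frac{r^2}{3(1+\delta^2r^2)}\Big)\Big].$$

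Once $\delta^2\le1/(6s_0)$, the last factor is bounded by a fixed exponentially decaying function. The right-hand side of (8) is therefore $O(|s'-s|+\delta^2)$. $\square$

### A.4 The Proof of Theorem 1

Throughout this subsection, $T=2\sum_j\tau_j$, including when we differentiate in $\tau$. Then

$$\frac{G'(w)}{G(w)}=w^2\Omega(w),\qquad\Omega(w):=\sum_j\frac{2\tau_j}{a_j^2-w^2}.\tag{11}$$

Let $b_1<\dots<b_q$ be the distinct values of the $a_j$. We call the intervals $(b_l,b_{l+1})$ *gaps*. For $w>0$ different from all $a_j$, define the directional derivative

$$\mathcal D_w=\sum_j\frac{\tau_j}{a_j^2-w^2}\,\frac{\partial}{\partial\tau_j}.$$

Our use of these directions is in the spirit of the Virasoro constraints for random matrices [1]. The first lemma reduces the monotonicity to one sign in each gap.

**Lemma 1.** Let $E(\tau)$ be smooth, symmetric and scale invariant, and let $q\ge2$. If $\mathcal D_wE>0$ at some point of each gap, then $\partial E/\partial\tau_j>0$ whenever $a_j=b_q$.

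*Proof.* Put $r_l=\sum_{j:a_j=b_l}\tau_j\,\partial E/\partial\tau_j$. Scale invariance gives $\sum_lr_l=0$, so

$$\mathcal D_wE=\sum_{l=1}^q\frac{r_l}{b_l^2-w^2}=\frac{P(w^2)}{\prod_l(b_l^2-w^2)},\qquad\deg P\le q-2.$$

Let $w_1<\dots<w_{q-1}$ be the given points. Then $P(w_l^2)$ has the sign $(-1)^l$, which accounts for $q-2$ zeros of $P$ between $w_1^2$ and $w_{q-1}^2$. Thus $P$ has no zero in $[w_{q-1}^2,\infty)$, and $\mathcal D_wE\to+\infty$ as $w\uparrow b_q$. This means that $r_q>0$. By symmetry, all the terms of $r_q$ are equal. $\square$

Next, we obtain positivity from a path of steepest descent.

**Lemma 2.** For each $x>0$, there is a nonzero positive measure $\mu_x$ on the open first quadrant with the following property. If $\Theta$ is a real rational function whose finite poles are real and of modulus at least $b_1$, then

$$-\sum_{z\in[b_1,\infty)}\operatorname*{Res}_{w=z}G(w)e^{-xw}\Theta'(w)=\frac1\pi\int\operatorname{Im}\Theta\,d\mu_x.\tag{12}$$

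In particular, $k$ is positive and strictly decreasing on $[0,\infty)$.

*Proof.* Let $\psi(w)=\log G(w)-xw$ on the plane cut along the real rays $|w|\ge b_1$, with $\psi(0)=0$. For $w=u+iy$ with $y>0$,

$$\operatorname{Im}\psi=\sum_j\arg\big(1-\tau_j^2(u^2+y^2)+2i\tau_jy\big)-(T+x)y,$$

where the arguments lie in $(0,\pi)$. This has a positive $u$-derivative for $u>0$. At $u=0$ it equals $2\sum_j\arctan(\tau_jy)-(T+x)y<0$, and it tends to $N\pi-(T+x)y$ as $u\to\infty$. Hence, for $0<y<y_*:=N\pi/(T+x)$, it has a unique zero $u(y)>0$. The function $u(y)$ is smooth. It tends to infinity as $y\uparrow y_*$, since each argument must then tend to $\pi$.

On $(0,b_1)$, the function $\psi'(u)=u^2\Omega(u)-x$ has exactly one zero $u_0$, which is simple. We apply the implicit function theorem to $(\operatorname{Im}\psi)/y$ at $(u_0,0)$. It shows that $u(y)$ extends to a smooth even function on $(-y_*,y_*)$ with $u(0)=u_0$.

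Along the curve $u(y)+iy$, the function $e^\psi$ is positive and is $O(e^{-(T+x)u(y)})$ at both ends. For $y>0$, its derivative along the curve does not vanish, because $\operatorname{Im}\psi'=\partial_u\operatorname{Im}\psi>0$. Hence it is strictly decreasing there. Let $\mu_x=-d(e^\psi)$ on the upper half of the curve.

We close the curve on the right by vertical segments, whose lengths are less than $2y_*$. By the residue theorem and conjugation symmetry, the left-hand side of (12) equals

$$\frac1{2\pi i}\int_{-y_*}^{y_*}e^\psi\,d\Theta=\frac1\pi\int_0^{y_*}e^\psi\,d\operatorname{Im}\Theta .$$

Integration by parts gives (12), since $\operatorname{Im}\Theta(u_0)=0$ and $e^\psi\Theta\to0$.

For $\Theta=w^2/2$, equation (12) shows that $-k'(x)>0$. As $k(x)\to0$ for $x\to\infty$, the last claim follows. $\square$

We now compute the variation of $H$. Writing (3) as an integral over a locally fixed closed contour in the right half-plane shows that $H$ is smooth in $\tau$ in trace norm.

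**Lemma 3.** Let $f$ be a real unit eigenfunction of $H$ with eigenvalue $\lambda\ne0$. Put $F(w)=\hat f(w)$, $F_*(w)=F(-w)$ and $Y=F_*'F-F_*F'$. Then $GF-\lambda F_*$ is holomorphic at every $a_j$, and

$$\langle(\mathcal D_wH)f,f\rangle=\frac\lambda2\Big[Y(w)-\Omega(w)\big(w^2F(w)F_*(w)+f(0)^2\big)\Big].\tag{13}$$

*Proof.* Since $\lambda\ne0$, we have $f\in\mathcal E_\tau$. By (6), (7) and the linear independence of the functions $x^le^{-ax}$, the principal parts of $GF$ and $\lambda F_*$ agree at each $a_j$. This proves the first claim.

We have $\tau_j\,\partial_{\tau_j}\log G(\zeta)=2\tau_j\zeta^3/(a_j^2-\zeta^2)$. Partial fractions and (11) give

$$\mathcal D_wG(\zeta)=\zeta^3\,\frac{\Omega(\zeta)-\Omega(w)}{\zeta^2-w^2}\,G(\zeta)=\frac{\zeta}{\zeta^2-w^2}\Big[G'(\zeta)-\Omega(w)\zeta^2G(\zeta)\Big].$$

The left-hand side of (13) is $-\sum_a\operatorname{Res}_a(\mathcal D_wG)F^2$. We write $G'F^2=(GF)'F-(GF)F'$. Since $F$ is holomorphic at each $a_j$, the first claim allows us to replace $GF$ by $\lambda F_*$ in these residues. The result is $-\lambda\sum_a\operatorname{Res}_aZ$, where

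$$Z(\zeta)=\frac{\zeta}{\zeta^2-w^2}\Big[Y(\zeta)-\Omega(w)\zeta^2F(\zeta)F_*(\zeta)\Big].$$

The function $Z$ is rational and odd, so its residues at opposite points are equal. Its poles lie among $\pm a_j$ and $\pm w$. Since $\zeta F(\zeta)\to f(0)$ at infinity, we have $\zeta Z(\zeta)\to\Omega(w)f(0)^2$. Consequently,

$$\sum_a\operatorname{Res}_aZ+\operatorname{Res}_wZ=\tfrac12\Omega(w)f(0)^2 .$$

Evaluating the residue at $w$ gives (13). $\square$

Using these lemmas, we verify the hypothesis of Lemma 1 for each of the two errors.

**Lemma 4.** The function $E_{\max}$ is smooth, and $\mathcal D_wE_{\max}>0$ at some point of each gap.

*Proof.* By Lemma 2, $H$ has a strictly positive kernel. By the Perron–Frobenius theorem for compact self-adjoint operators, $\lambda=\|H\|=E_{\max}$ is a simple eigenvalue with a positive eigenfunction $f$. Hence $\lambda$ is smooth, and $\mathcal D_w\lambda$ is given by (13).

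Since $k$ is strictly decreasing, so is $f=\lambda^{-1}Hf$. It follows that

$$wF(w)=\int_0^\infty e^{-x}f(x/w)\,dx$$

is positive and strictly increasing for $w>0$. Dividing (13) by $\lambda GF^2/2$ and using (11), we obtain

$$\frac{2\,\mathcal D_w\lambda}{\lambda\,GF^2}=\Big(\frac{F_*}{GF}\Big)'+\frac{f(0)^2}{(wF)^2}\Big(\frac1G\Big)'.$$

At both ends of a gap, $1/G$ vanishes, and $F_*/(GF)$ equals $1/\lambda$ by Lemma 3. Inside the gap, $G$ has a constant sign. We multiply by this sign, integrate over the gap, and integrate the last term by parts. This gives

$$\int_{b_l}^{b_{l+1}}\frac{2\,\mathcal D_w\lambda}{\lambda\,|G|F^2}\,dw=-f(0)^2\int_{b_l}^{b_{l+1}}\frac1{|G|}\Big(\frac1{(wF)^2}\Big)'dw>0 .\qquad\square$$

**Lemma 5.** The function $E_{\rm sum}$ is smooth, and $\mathcal D_wE_{\rm sum}>0$ at some point of each gap.

*Proof.* Smoothness follows from $E_{\rm sum}=\operatorname{tr}H^2$. On a gap, $\Omega$ runs from $-\infty$ to $+\infty$, so it has a zero $c$, and $G'(c)=0$. Let $f_n$ be real orthonormal eigenfunctions for the nonzero eigenvalues $\lambda_n$ of $H$, with functions $Y_n$ as in Lemma 3. By (13),

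$$\mathcal D_cE_{\rm sum}=\sum_n\lambda_n^2\,Y_n(c).$$

Define linear functionals on $\mathcal E_\tau$ by $L_\pm f=-\hat f{}'(\pm c)$. The transform of $f'$ is $w\hat f(w)-f(0)$, so $L_\pm(f')=-\hat f(\pm c)\pm cL_\pm f$. Therefore,

$$L_+(f_n')\,L_-f_n+L_+f_n\,L_-(f_n')=-Y_n(c).$$

Applying $\partial_x+\partial_y$ to $\sum_n\lambda_n^2f_n(x)f_n(y)=\int_0^\infty k(x+z)k(y+z)\,dz$ gives

$$\sum_n\lambda_n^2\big(f_n'(x)f_n(y)+f_n(x)f_n'(y)\big)=-k(x)k(y).$$

We apply $L_+$ in $x$ and $L_-$ in $y$, and obtain $\mathcal D_cE_{\rm sum}=(L_+k)(L_-k)$.

The first factor is $\int_0^\infty xe^{-cx}k(x)\,dx>0$. For the second, note that

$$L_\pm k=-\sum_a\operatorname*{Res}_{w=a}\frac{G(w)}{(w\pm c)^2}.$$

We use (12) with $\Theta=2c/(c^2-w^2)$. This function has a positive imaginary part in the first quadrant, and $\Theta'=(w-c)^{-2}-(w+c)^{-2}$. As $x\downarrow0$, the residue at $c$ tends to $G'(c)=0$, and we get $L_-k-L_+k\ge0$. Thus both factors are positive. $\square$

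*Proof of Theorem 1.* Both errors are symmetric and scale invariant by Proposition 2. Part 1 now follows from Lemmas 1, 4 and 5.

For part 2, consider the path $r\mapsto(\max(\tau_j,r))_j$, with $r$ running from $\min_j\tau_j$ to $\max_j\tau_j$. Only smallest coordinates move, so $E$ is strictly increasing along the path. Hence $E(\tau)<E(1_N)$ unless all $\tau_j$ are equal.

Next, let $N\ge2$, let $\tau_N$ be a smallest coordinate, and decrease it to $0$. By part 1, $E$ strictly decreases. Let $\tilde G$ be the symbol of $(\tau_1,\dots,\tau_{N-1})$. By the first identity in (9) and by (10), we have $|G-\tilde G|\le\frac23\tau_N^3|w|^3|\tilde G|$ on $\Gamma$, where $\tilde G$ decays exponentially. Thus (8) shows that the limit of $E$ is $E(\tau_1,\dots,\tau_{N-1})$, and so

$$E(\tau_1,\dots,\tau_N)>E(\tau_1,\dots,\tau_{N-1}).$$

Iterating gives $E(\tau)>E(1_1)$, and the same inequality gives $E(1_{N+1})>E(1_N)$.

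For part 3, the shift on $\mathcal E_\tau$ with $N=1$ is multiplication by $e^{-2}$. By Proposition 3 and (4), the strictly increasing sequences $E_{\max}(1_N)$ and $E_{\rm sum}(1_N)$ converge to $\alpha$ and $1/(6\sqrt3\,\pi)$. $\square$

### A.5 The Proof of Theorem 2

*Proof.* We first omit the filter. Here $\tau_j=j-\frac12$, and

$$T=X^2+X,\qquad2\sum_j\tau_j=N^2,\qquad\sigma^3=\frac{N^2(2N^2-1)}4 .$$

For $X=N$, we have $T>2\sum_j\tau_j$, so the upper bounds follow from Theorem 1 and monotonicity in $T$.

Moreover, $\max_j\tau_j/\sigma\to0$, and $(T-N^2)/\sigma\to2^{4/3}y$ when $y$ is finite. Proposition 3 then gives the stated limits. For $y=\pm\infty$, we use monotonicity in $T$ together with the limits of $\alpha_1(s)$. As $s\to\infty$, $\alpha_1(s)\to0$ by the decay of $\operatorname{Ai}$. As $s\to-\infty$, $\alpha_1(s)\to1$, because $\alpha_1(s)$ is the norm of the compression to $L^2(s/2,\infty)$ of the unitary operator on $L^2(\mathbb R)$ with kernel $\operatorname{Ai}(x+x')$.

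We now include the filter. The Laplace transform of $\mathcal Ug$ at $z-\frac12$ is $z^{-1}\hat g(1/z)$. The filter (2) multiplies it by $z/(z+\frac12)=2/(2+w)$, where $w=1/z$. Thus $L^2(0,T)$ is replaced by the closure $\mathcal M$ of $\{\eta*g:g\in L^2(0,T)\}$, where $\eta(x)=e^{-2x}$.

A function $\phi$ is orthogonal to $\mathcal M$ exactly when $\int_x^\infty\eta\phi=0$ for all $x\in[0,T]$. Equivalently, $\phi$ vanishes on $(0,T)$ and is orthogonal to $\eta$. Let $V$ be the isometry that multiplies Laplace transforms by $(2-w)/(2+w)$. Its range is $\eta^\perp$, and it commutes with right shifts. Hence

$$\mathcal M^\perp=VL^2(T,\infty),\qquad\mathcal E_\tau=\mathbb C\eta\oplus V\mathcal E_{\tau'},\qquad\tau'=\big(\tfrac32,\dots,N-\tfrac12\big).$$

The angles are therefore those of $(\tau',T)$, together with one zero angle. Passing from $\tau$ to $\tau'$ lowers $2\sum_j\tau_j$ by $1$ and $\sigma^3$ by $\frac14$, so the preceding argument applies unchanged. $\square$

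### A.6 The Proof of Corollary 1

*Proof.* Part 1 follows from Proposition 2 and Theorem 1.

For part 2, let $-1/\tau_j$ be the eigenvalues of $A$, so that $T=2\sum_j\tau_j$, and write $A+A^*=-C^*C$. For every vector $h$ and every $t\ge0$,

$$\|e^{tA}h\|^2=\int_t^\infty\|Ce^{xA}h\|^2dx .$$

By the Cayley–Hamilton theorem, each component of $Ce^{xA}h$ belongs to $\mathcal E_\tau$. Hence $\|e^{TA}\|\le E_{\max}(\tau)<\alpha$.

The operator $A=d/dx$ on $\mathcal E_\tau$ is dissipative, since $2\operatorname{Re}\langle f',f\rangle=-|f(0)|^2$, and it satisfies $\|e^{TA}\|=E_{\max}(\tau)$. Taking $\tau=1_N$ and letting $N\to\infty$ shows that $\alpha$ is optimal. $\square$
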